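# Identifying Latent Confounders and Post-treatment Variables without Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The Confounder-identifiable VAE (CiVAE) of Zhu et al. (2025) rests on one theorem: its latent variables are determined by the data up to a permutation and element-wise bijections. The existing proof differentiates an affine identity between sufficient statistics twice. It imports an invertibility argument and a rank lemma, and then analyzes the block structure of a matrix. In this paper, we give a short, self-contained proof that uses none of these steps. We first write one statistic of each latent variable as a function of another. Cauchy's functional equation then shows that, wherever the ReLU part of the prior is affine, this variable can depend on only one inferred coordinate. Finally, we show that this coordinate is the same everywhere, and we obtain bijectivity from the injectivity of the decoders. The proof covers both the identifiability and the variational assertions of the theorem, and it requires only continuity of the decoders and the statistics.

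## 1 Introduction

Proxies of unobserved confounders often carry information about variables affected by the treatment, and adjusting for such variables biases causal effect estimates. CiVAE (Zhu et al., 2025) addresses this by recovering the latent variables one by one before deciding which to adjust for. Its main theorem (Theorem 4.1 there) states that this recovery is possible under an exponential family prior whose statistics consist of a factorized part and a ReLU network.

The proof descends from those for iVAE (Khemakhem et al., 2020) and NF-iVAE (Lu et al., 2021), and it has two stages. The first shows that two models with the same observed distribution have affinely related statistics. This stage has a short measure-theoretic treatment (Xi & Bloem-Reddy, 2023; Yi et al., 2026), which we follow. **The difficulty lies in the second stage**, which shows that the map between the two latent spaces is element-wise. For priors with a ReLU part, the only argument we know uses the second-order chain rule and a rank lemma for a matrix of first and second derivatives.

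We replace the second stage with an elementary lemma. Expressing one statistic through another is an idea used by Sorrenson et al. (2020) for factorized two-parameter families, and the functional equation it leads to is classical (Aczél, 1966). Our contribution is to show that these two ideas, together with a short argument across the linear regions of the network, prove the whole theorem. The complete proofs are in Appendix A.

## 2 Problem Formulation

Let $X\in\mathbb R^{K_X}$ be the proxy, and let $U=(Y,T)$ collect the outcome and the treatment. The latent vector $Z=[C\,\|\,M]$ has $n=K_Z$ coordinates, each a confounder or a post-treatment variable. A *box* is a product of nonempty open intervals, possibly unbounded. The vector $Z$ ranges over a box $\mathcal Z=I_1\times\dots\times I_n$, usually $\mathbb R^n$.

We write $\theta$ for the true model and put tildes on the objects of a competing model $\tilde\theta$ with $n$ latent variables. **Our goal** is to show that, if the two models give the same law of $X$ given $U$, their latent variables are related by a map

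$$v(z)=\big(v_1(z_{\pi(1)}),\dots,v_n(z_{\pi(n)})\big),\tag{1}$$

where $\pi$ is a permutation and each $v_i:\tilde I_{\pi(i)}\to I_i$ is a continuous bijection.

## 3 Theoretical Analysis of Additive Statistics

### 3.1 Preliminaries

A function on a box is *additive* if it is a sum of functions of one coordinate each.

**Definition 1.** *A continuous map $P$ is **piecewise affine** if there is a finite union $H$ of hyperplanes such that $P$ is affine on every box disjoint from $H$. We call such boxes **flat**.*

Every box contains a flat box, since $H$ is closed and nowhere dense. ReLU networks are piecewise affine. Indeed, under each of the finitely many activation patterns every pre-activation is affine, and we can take $H$ to be the union of the zero sets of the nonconstant ones.

### 3.2 Dependence on a Single Coordinate

**Lemma 3.1.** *Let $h$ be a continuous real function on an open interval $J$ that is affine on no subinterval. On a box $D$, let*

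$$\big(\alpha(z),\beta(z)\big)=\sum_{j=1}^n g_j(z_j)+P(z),\tag{2}$$

*where the $g_j$ are continuous and $P$ is piecewise affine, all with values in $\mathbb R^2$. Suppose that $\alpha$ is constant on no box, and that $\alpha\in J$ and $\beta=h(\alpha)$ almost everywhere (a.e.). Then $\alpha$ is a function of a single coordinate.*

**Intuition.** On a flat box, $\alpha$ and $h(\alpha)$ are both additive. If two coordinates could move $\alpha$ independently, the increments of $h$ would add, and $h$ would be affine on an interval. So just one coordinate is active on each flat box, namely the one whose $g_j$ is not affine there. The $g_j$ are shared by all flat boxes, which prevents the active coordinate from changing. The proof is in Appendix A.1.

## 4 Methodology

### 4.1 Generative Process

Let $\Theta$ be any class of models that satisfy the following two assumptions.

**Assumption 1.** *$X=f(Z)+\epsilon$, where $f$ is continuous and injective, with left inverse $f^\dagger$. The noise $\epsilon$ is independent of $(Z,U)$. Its law is the same in all models, and its characteristic function is nonzero a.e.*

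**Assumption 2.** *Given $U=u$, the vector $Z$ has density*

$$p_\theta(z\mid u)=\frac{\mathcal Q(z)}{\mathcal C(u)}\exp\big[S(z)^\top\lambda(u)\big],\qquad S(z)=\big[S_{f,1}(z_1),\dots,S_{f,n}(z_n),S_{nf}(z)\big],\tag{3}$$

*where $\mathcal Q>0$ a.e. on $\mathcal Z$, each $S_{f,i}$ is continuous, and $S_{nf}$ is a ReLU network.*

### 4.2 Optimization Objective

For variational inference, the noise has a density $p_\epsilon$, and the true expected log-likelihood $\ell=\mathbb E\log p_\theta(X\mid U)$ is finite. With infinite data, the evidence lower bound (ELBO) is

$$\mathcal L(\tilde\theta,\phi)=\mathbb E_{X,U}\,\mathbb E_{z\sim q_\phi(\cdot\mid X,U)}\Big[\log p_\epsilon\big(X-\tilde f(z)\big)+\log p_{\tilde\theta}(z\mid U)-\log q_\phi(z\mid X,U)\Big],\tag{4}$$

where the outer expectation is under the true law. As in Khemakhem et al. (2020, Theorem 4), learning from infinite data means maximizing this population objective.

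### 4.3 Identifiability of CiVAE

The last assumption is needed **only for the true model**.

**Assumption 3.** *(i) Each $S_{f,i}$ has two entries $a_i,b_i$ such that $a_i$ is injective and $1,a_i,b_i$ are linearly independent on every open subinterval of $I_i$. (ii) With $k=\dim S$, there are points $u_0,\dots,u_k$ such that the matrix $\mathbf L$ with columns $\lambda(u_l)-\lambda(u_0)$, $1\le l\le k$, is invertible.*

**Theorem 4.1.** *Let $\theta\in\Theta$ satisfy Assumption 3.*

*(a) Suppose that $\tilde\theta\in\Theta$ and $\theta$ give the same law of $X$ given $U=u$ for $u=u_0,\dots,u_k$. Then $\tilde f=f\circ v$ for a map $v$ of the form (1). At every $u$ where the two laws agree, $v$ carries the prior and the posterior of $\tilde\theta$ to those of $\theta$.*

*(b) Suppose that the family $q_\phi$ contains the true posterior, and that the points in Assumption 3-(ii) can be chosen outside any given null set of $U$. Then $\mathcal L$ attains its maximum, and every maximizer $(\tilde\theta,\phi)$ satisfies $\tilde f=f\circ v$ for a map $v$ of the form (1). Almost surely, $v$ carries the learned prior to the true prior and $q_\phi$ to the true posterior.*

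**Relation to the original statement.** The theorem is that of Zhu et al. (2025), with their differentiability conditions weakened to continuity and the conventions of their proof written out:

- Assumption 3-(i) follows from their requirements that $S_{f,i}$ have at least two entries, have an invertible entry, and be *strongly exponential* (their Appendix A.4). The last means that no nontrivial linear combination of the entries is constant on a set of positive measure.
- Positivity of $\mathcal Q$ is used in their Eq. (20), which takes its logarithm.
- The null-set condition in (b) says that the data can see the variation in $\lambda$, as any likelihood argument requires. It holds if each $u_l$ is an atom of $U$, or a point of its support at which $\lambda$ is continuous, because invertibility is an open condition.

The proof is in Appendix A.2. Appendix C comments further on the statement.

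## 5 Comparison with the Existing Proof

Table 1 lists the steps of the proof in Zhu et al. (2025, Appendix A.4), which follows Lu et al. (2021).

Table 1: Steps of the two proofs.

| Task | Existing proof | This paper |
|---|---|---|
| Affine relation $S=\mathbf A\tilde S+c$ | Deconvolution, Jacobian volumes | Deconvolution, likelihood ratios |
| Invertibility of $\mathbf A$ | Cited from Lu et al. (2021) | Not needed |
| Rank of a $k\times 2n$ derivative matrix | Cited from Khemakhem et al. (2020) | Not needed |
| Local dependence on one coordinate | Second-order chain rule | An identity at four points |
| One permutation on all ReLU regions | Left implicit | Comparison of two boxes |
| Bijectivity | Block structure of $\mathbf A$ | Injectivity of the decoders |

## 6 Conclusions

In this paper, we proved the identifiability theorem of CiVAE from the affine relation between statistics, Cauchy's equation, and the intermediate value theorem. The existing proof uses the invertible statistic only in its last step. Using it at the start removes the derivatives and the rank arguments that follow the affine relation. It also shows that the fitted model needs no nondegeneracy or rank condition, and need not have the same number of statistics as the true model.

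# Appendix

## A Theoretical Analysis

### A.1 Proof of Lemma 3.1

*Proof.* By continuity, $\alpha$ takes values in $\bar J$, and $\beta=h(\alpha)$ wherever $\alpha\in J$. All boxes below lie in $D$.

**Step I.** We show that on a flat box $B$, both $\alpha$ and $\beta$ depend on one coordinate. Both are additive on $B$. Suppose that two summands of $\alpha$ are nonconstant, say those in $z_1$ and $z_2$. Fix the other coordinates and write $\alpha=r_1(z_1)+r_2(z_2)$. For some $\delta>0$, the interior of the range of $r_j$ contains an interval $[x_j,x_j+\delta]$, $j=1,2$. With $x=x_1+x_2$, the interval $[x,x+2\delta]$ lies in the interior of $\alpha(B)$, hence in $J$.

Given $\xi,\eta\in[0,\delta]$, choose two values of $z_1$ at which $r_1$ equals $x_1$ and $x_1+\xi$, and two values of $z_2$ at which $r_2$ equals $x_2$ and $x_2+\eta$. The alternating sum of the additive function $\beta$ over the four resulting points vanishes:

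$$h(x+\xi+\eta)-h(x+\xi)-h(x+\eta)+h(x)=0.\tag{5}$$

Thus $e(\xi)=h(x+\xi)-h(x)$ satisfies $e(\xi+\eta)=e(\xi)+e(\eta)$, so $e(m\delta/N)=(m/N)\,e(\delta)$ for integers $0\le m\le N$. By continuity, $h$ is affine on $[x,x+\delta]$, a contradiction.

So $\alpha$ depends on exactly one coordinate $z_s$ on $B$, and we call $s$ the *type* of $B$. Since $\beta$ is continuous and equals $h(\alpha)$ a.e., it also depends only on $z_s$ there.

**Step II.** We show that all flat boxes have the same type. Let $B=\prod_j B_j$ have type $s$. Since $P$ is affine on $B$, Eq. (2) shows that $g_j$ is affine on $B_j$ for every $j\ne s$. If $g_s$ were also affine on $B_s$, then $\alpha$ and $\beta$ would be affine in $z_s$, and $h$ would be affine on the open interval $\alpha(B)$. Sub-boxes of $B$ also have type $s$, so $g_s$ is affine on no subinterval of $B_s$.

Suppose that another flat box $B'$ has type $t\ne s$. Choose a flat box $B''$ with $B''_s\subset B_s$ and $B''_t\subset B'_t$. Neither $g_s$ nor $g_t$ is affine on its side of $B''$. This is impossible, since on a flat box all but one of the $g_j$ are affine.

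**Step III.** Let $s$ be the common type, and let $z,z'\in D$ satisfy $z_s=z'_s$. If $z\notin H$, the segment from $z$ to $z'$ meets $H$ in finitely many points. Along the segment, $\alpha$ is continuous and is locally constant away from these points, so $\alpha(z)=\alpha(z')$. If $z\in H$, translate both points by a small vector that moves $z$ off $H$, and pass to the limit. □

### A.2 Proof of Theorem 4.1

#### A.2.1 Part I

In this part, we derive the affine relation. Fix a value $u$ at which the two laws of $X$ agree. Cancelling the characteristic function of $\epsilon$ shows that the characteristic functions of $f(Z)$ and $\tilde f(\tilde Z)$ agree a.e., hence everywhere by continuity. These two vectors therefore have the same law $\mu_u$.

The set $f(\mathcal Z)$ and the map $f^\dagger$ are Borel, because $f$ sends closed subsets of $\mathcal Z$ to $\sigma$-compact sets. Since $\tilde Z$ has a positive density, $w=f^\dagger\circ\tilde f$ is defined a.e. on $\tilde{\mathcal Z}$, and $w(\tilde Z)$ has the law of $Z$.

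Injective maps preserve likelihood ratios. Computing $\log(d\mu_{u_l}/d\mu_{u_0})$ at the point $f(w(z))=\tilde f(z)$ in each model gives, for a.e. $z$,

$$S(w(z))^\top\big[\lambda(u_l)-\lambda(u_0)\big]=\tilde S(z)^\top\big[\tilde\lambda(u_l)-\tilde\lambda(u_0)\big]+\text{const}_l,\qquad 1\le l\le k.$$

As $\mathbf L$ is invertible, there are a matrix $\mathbf A$ and a vector $c$ with

$$S(w(z))=\mathbf A\tilde S(z)+c\quad\text{for a.e. }z.\tag{6}$$

#### A.2.2 Part II

In this part, we apply the lemma to each coordinate $i$. The continuous injection $a_i$ is a homeomorphism from $I_i$ onto an open interval $J_i$. By Assumption 3-(i), $h=b_i\circ a_i^{-1}$ is affine on no subinterval of $J_i$.

Let $\alpha,\beta$ be the entries of $\mathbf A\tilde S+c$ that correspond to $a_i,b_i$. They have the form (2). By Eq. (6), $\alpha=a_i(w_i)\in J_i$ and $\beta=h(\alpha)$ a.e. Moreover, $\alpha$ is constant on no box, since otherwise $Z_i$ would have an atom. Lemma 3.1 gives an index $\pi(i)$ and a continuous function $\psi_i:\tilde I_{\pi(i)}\to\bar J_i$, constant on no interval, such that

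$$a_i(w_i(z))=\psi_i(z_{\pi(i)})\quad\text{for a.e. }z.\tag{7}$$

#### A.2.3 Part III

In this part, we prove bijectivity. Define $v_i=a_i^{-1}\circ\psi_i$ on the open set $\psi_i^{-1}(J_i)$. Formula (1) then defines a continuous map $v$ on an open set of full measure, and $v=w$ a.e. By continuity, $f\circ v=\tilde f$ throughout this set, so $v$ is injective. It therefore omits no coordinate. Hence $\pi$ is a permutation, and each $v_i$ is injective.

If $\psi_i$ reached an endpoint of $J_i$ at some point, then, being nonconstant on either side of that point, it would take some value of $J_i$ on both sides. This contradicts the injectivity of $v_i$. So $v_i$ is defined on all of $\tilde I_{\pi(i)}$. Its range is an open subinterval of $I_i$ that contains $Z_i$ almost surely, and so equals $I_i$.

Finally, at every $u$ where the laws agree, $v(\tilde Z)$ has the law of $Z$ by Part I. The pair $\big(v(\tilde Z),\tilde f(\tilde Z)+\epsilon\big)$ thus has the law of $\big(Z,f(Z)+\epsilon\big)$. The priors and the posteriors therefore correspond under $v$, which proves (a). □

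#### A.2.4 Consistency

*Proof.* The chain rule for the KL divergence gives

$$\ell-\mathcal L(\tilde\theta,\phi)=\mathbb E_U\,\mathrm{KL}\big(p_\theta(x\mid U)\,\|\,p_{\tilde\theta}(x\mid U)\big)+\mathbb E_{X,U}\,\mathrm{KL}\big(q_\phi(z\mid X,U)\,\|\,p_{\tilde\theta}(z\mid X,U)\big).$$

Both terms are nonnegative, and both vanish for the true model with its posterior. Hence the maximum is attained, and both terms vanish at every maximizer. By the first, the laws of $X$ agree for almost every value of $U$. We choose $u_0,\dots,u_k$ among these values and apply (a). By the second, $q_\phi$ is almost surely the posterior of $\tilde\theta$, which $v$ carries to the true posterior. This proves (b). □

## B Related Work

### B.1 Identifiability with Auxiliary Variables

The cross-derivative method appears in Hyvärinen et al. (2019) and Khemakhem et al. (2020). Lu et al. (2021) extended it to ReLU statistics. Their theorem does not assume an invertible statistic, and we do not reprove it in that generality.

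The deconvolution step, the use of $\mathbf L$, and the consistency argument above are due to Khemakhem et al. (2020). Xi & Bloem-Reddy (2023) showed that the affine relation needs no smooth decoder. Yi et al. (2026) derive such relations from log-density ratios in a general framework, and combine them with the model-specific arguments of earlier papers to reach finer conclusions.

The closest precursor of Part II is Sorrenson et al. (2020). They use a one-sided relation of the form (6) and the dependence between the two statistics of a variable. Their results cover factorized Gaussian priors and other standard two-parameter families, with no ReLU part.

### B.2 Additive Representations

Step I of Lemma 3.1 is the classical reduction of Pexider's equation to Cauchy's (Aczél, 1966). The same reasoning gives the uniqueness of additive utility representations up to affine maps (Debreu, 1960). Lachapelle et al. (2023) study the passage from local to global disentanglement for smooth additive decoders. Steps II and III make this passage for CiVAE.

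## C Remarks on the Statement

### C.1 Necessity of Nondegeneracy

The strongly exponential condition appears only in the appendix of Zhu et al. (2025), but it cannot simply be dropped. Take $n=2$, a standard Gaussian $\mathcal Q$, $S_{f,i}=(z_i,2z_i)$, no network part, and any $\lambda$ with $\mathbf L$ invertible. Every prior is then Gaussian with identity covariance. Any rotation of the latent space can be absorbed into $f$ and $\lambda$, so element-wise identification fails.

### C.2 The Variational Objective

The original theorem refers to optimizing "Eq. (4)", which in that paper is a bias formula. We read this as the ELBO, their Eq. (9), since their consistency proof relies on the objective becoming the log-likelihood.

Literally replacing the KL term with the score-matching penalty of their Eq. (10) gives a different objective, to which the assertion does not extend. Dilating the latent space by $\rho>1$ preserves the reconstruction term and divides that penalty by $\rho^2$. In classes closed under dilation, the true model with its posterior is therefore not a maximizer whenever its penalty is positive and finite.

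### C.3 The Block Structure of $\mathbf A$

The existing proof passes through the claim that $S_{f,i}$ is an affine function of the matching block of $\tilde S$ alone (Eq. (30) there). This claim is not part of the theorem, and it can fail. Take $\mathcal Q(z)=e^{-\|z\|^4}$, $S_{f,i}=(z_i^3,z_i^2)$, and $S_{nf}(z)=z_1$. Obtain $\tilde S$ by replacing $z_1^3$ with $z_1^3+z_1$, adjust $\lambda$ to keep the prior, and keep $f$. Then $v$ is the identity, but $z_1^3$ is not an affine function of $(z_1^3+z_1,z_1^2)$.

The claim does hold if, for every $j$, each linear combination of entries of $\tilde S$ that depends on $z_j$ alone is an affine function of $\tilde S_{f,j}$. It then follows at once from Eq. (6), since $w=v$ a.e.
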